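\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{definition}[theo]{Definition}
\newtheorem{theorem}[theo]{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Consensus in Hierarchical Graphs and Sierpi\'nski Graphs over an Arbitrary Connected Seed: Scaling Exponents and Logarithmic Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A connected seed graph with $k\ge2$ vertices generates hierarchical graphs and generalized Sierpi\'nski graphs, both of order $N=k^n$. Qi, Zhang, Yi, and Li analyzed consensus in these families for complete seeds. In this paper, we treat every fixed connected seed. For the Sierpi\'nski graphs, we prove that the algebraic connectivity and the first-order and second-order coherence have orders $1/(Nr_n)$, $r_n$, and $Nr_n^2$, where $r_n$ is computed by a matrix recursion of fixed size. We show that $\rho^n\le r_n\le Cn^{k-2}\rho^n$, where $\rho$ is determined by a linear matrix inequality on the seed. The factor $\rho$ lies in $[1+2/k,2]$, and the two ends are attained exactly by complete seeds and by seeds with a bridge. If no proper connected induced subgraph of the seed has the same factor, the three quantities obey pure power laws with convergent prefactors. Without this condition the power laws can fail: we construct seeds with $r_n\asymp n^{\alpha}\rho^n$, where $\alpha$ is explicit and can grow linearly with $k$. For the hierarchical graphs, we give exact coherence formulas and the asymptotics of the extreme eigenvalues, whose orders in $N$ are the same for all seeds.
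\end{abstract}

\begin{IEEEkeywords}
Distributed consensus, generalized Sierpi\'nski graph, hierarchical product, effective resistance, convergence speed, delay robustness, network coherence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{greement} among locally interacting agents underlies formation control, clock synchronization, and load balancing. For linear protocols, the Laplacian spectrum of the communication graph decides how fast the agents agree, how much delay they tolerate~\cite{OlMu04}, and how far noise drives them apart~\cite{BaJoMiPa12}. Recursively built graphs are a natural setting in which to relate these quantities to topology.

Qi, Zhang, Yi, and Li~\cite{QZYL} compared two ways of assembling copies of the complete graph $\mathcal K_k$ into a network of order $N=k^n$. In the hierarchical graphs, the algebraic connectivity $\epsilon_n$ and the first-order and second-order coherence $H_1$ and $H_2$ have orders $1/N$, $\log N$, and $N$. In the Sierpi\'nski graphs, the orders are $N^{-1-\nu}$, $N^{\nu}$, and $N^{1+2\nu}$, with $\nu=\log_k(1+2/k)$. Both constructions make sense for any connected seed $\G$ on $k$ vertices. However, the Sierpi\'nski results rest on a scalar recursion for the eigenvalues, which uses the symmetry of $\mathcal K_k$.

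In this paper, we remove the restriction on the seed. Our main results concern the Sierpi\'nski graphs. We attach to each connected seed a number $\rho$ and a sequence $r_n$ and prove, with constants depending on the seed, that
\begin{equation}\label{main}
\epsilon_n\asymp\frac1{Nr_n},\qquad H_1\asymp r_n,\qquad H_2\asymp Nr_n^2,\qquad \rho^n\le r_n\le Cn^{k-2}\rho^n
\end{equation}
(Theorems~\ref{growth}, \ref{Sspeed}, and~\ref{Scoh}). Thus the general exponent is $\nu=\log_k\rho$. We further show that $r_n/\rho^n$ either converges or tends to infinity (Theorem~\ref{dich}). In the first case the three quantities are asymptotic to constant multiples of powers of $N$. The second case requires a proper connected induced subgraph with the same $\rho$ (Theorem~\ref{nonres}). It does occur: one seed on seven vertices has $H_1\asymp N^{\log_7(3/2)}(\log N)^{1/3}$, and a family of seeds shows that the power $k-2$ in~\eqref{main} is optimal up to a constant factor (Theorem~\ref{logs}). We also identify the best and the worst seeds (Theorem~\ref{extremal}). Finally, we treat the hierarchical graphs, which are simpler, so that the two families can be compared for every connected seed.

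\section{Consensus problems in a graph}

This section collects the standard tools and the quantities to be studied.

\subsection{Matrix theory}

A \emph{network} is a finite connected graph with positive edge conductances. Let $L$ be its Laplacian, $L^+$ the pseudoinverse, and $\En(v)=v^\top Lv$ the energy of a function $v$. We write $e_x$ for a coordinate vector, $\one$ for the all-ones vector, and $\Pi$ for the orthogonal projection onto $\one^\perp$. The resistance between $x$ and $y$ is $R(x,y)=(e_x-e_y)^\top L^+(e_x-e_y)$. We use the following facts~\cite{LyPe16,DoBu13}.

\begin{itemize}
\item For $f\perp\one$, the number $f^\top L^+f$ is the least energy of a flow that injects $f_x$ at each $x$. It also equals $\max_v\langle v,f\rangle^2/\En(v)$ over nonconstant $v$, and it cannot decrease when edges are deleted.
\item In particular, $|v(x)-v(y)|^2\le R(x,y)\En(v)$. An edge $xy$ has conductance at most $1/R(x,y)$, and a cut separating $x$ from $y$ has total conductance at least $1/R(x,y)$.
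\item $R$ is a metric, and $L^+=-\frac12\Pi R\Pi$.
\item (Kron reduction) The restriction of $f^\top L^+f$ to zero-sum vectors supported on a given vertex subset is the corresponding form of a network on that subset.
\end{itemize}

\subsection{Consensus problems}

Let a connected graph have Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The protocol $\dot x=-Lx$ converges at rate $\lambda_2$. Under a uniform delay $\tau$, it reaches consensus from all initial states exactly when $\tau<\pi/(2\lambda_N)$~\cite{OlMu04}. Under unit white noise $w$, the steady-state variances per vertex around the average, for $\dot x=-Lx+w$ and for $\ddot x=-Lx-L\dot x+w$, are the first-order and second-order coherence~\cite{BaJoMiPa12,PaBa14}
\begin{equation}\label{coh}
H_1=\frac1{2N}\sum_{j=2}^N\frac1{\lambda_j},\qquad H_2=\frac1{2N}\sum_{j=2}^N\frac1{\lambda_j^2}.
\end{equation}

\subsection{Related work}

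The closest work is~\cite{QZYL}. Patterson and Bamieh computed coherence in two families of fractal trees~\cite{PaBa14}, and later papers dealt with further particular models~\cite{YiZhPa,WaXuMa19,LiMaAz23}. Generalized Sierpi\'nski graphs were introduced by Gravier, Kov\v se, and Parreau~\cite{GrKoPa11} and have been studied mostly for combinatorial parameters~\cite{RoRoEs15}. The spectral results in~\cite{FGMR} again concern complete seeds. We know of no earlier determination of the consensus scalings for general seeds.

For hierarchical products, the reduction of the spectrum to small blocks is known~\cite{BaCoDaFi09,Sk17,Bapat18}. Grimaldi, Gabrielli, and Villegas~\cite{GGV26} recently derived from it an additive law for relaxation times, of which~\eqref{series} below is a version. Section~IV is a direct application of this reduction.

Several of our tools come from analysis on fractals. The map $\Phi$ of Section~V is the usual renormalization map of a finitely ramified fractal, written for resistances. When it has a nondegenerate eigenform, Kigami and Lapidus~\cite{KiLa93} obtain eigenvalue asymptotics by bracketing, and Peirone~\cite{Pe00} proves convergence of the normalized iterates. We cannot assume such an eigenform, since the seeds of Theorem~\ref{logs} have none. Describing degenerate forms by partitions, and comparing the growth inside and between classes, is an idea of Sabot~\cite{Sa97}, developed by Metz~\cite{Me05}; see also~\cite{LiNu08}. Our definition of $\rho$ is of Collatz--Wielandt type. The first step of Theorem~\ref{dich} adapts Ishikawa's argument for averaged maps~\cite{Is76}, using the property called type~K in~\cite{Li22}. The determinant recursion in Theorem~\ref{Scoh} follows the method of~\cite{Sa03}.

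\section{Network construction and properties}

Fix a connected simple graph $\G=(V,E)$ with $V=\{1,\dots,k\}$ and $k\ge2$, called the \emph{seed}. From now on $L$ is its Laplacian. The letters $c$ and $C$ denote positive constants depending only on $\G$, and $a\asymp b$ means $cb\le a\le Cb$. Both families below have $N=k^n$ vertices and $|E|(N-1)/(k-1)$ edges. For either one, $L_n$ is the Laplacian at iteration $n$, and $\epsilon_n$ and $\zeta_n$ are its second smallest and largest eigenvalues.

\subsection{Hierarchical graphs}

\begin{definition}\cite{BaCoDaFi09}
Choose a root $o\in V$. The graph $\Hg_0$ is a single vertex, and $\Hg_n$ is formed by attaching a new copy of $\G$, by its root, to every vertex of $\Hg_{n-1}$.
\end{definition}

\subsection{Sierpi\'nski graphs}

\begin{definition}\cite{GrKoPa11}
The vertices of $\Sg_n$ are the words in $V^n$, and $\Sg_0$ is a single vertex. The graph $\Sg_{n+1}$ consists of $k$ copies of $\Sg_n$, distinguished by the first letter, and of an edge between $ij^n$ and $ji^n$ for every $ij\in E$. The words $i^n$ are the \emph{extreme vertices} of $\Sg_n$.
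\end{definition}

The words with a given prefix of length $n-m$ induce a copy of $\Sg_m$, called an \emph{$m$-cell}. An edge between two $m$-cells joins extreme vertices of these cells. The edges between $1$-cells form a matching, because for $n\ge1$ the edges added in $\Sg_{n+1}$ have distinct endpoints, which then cease to be extreme. For $\G=\mathcal K_k$, the two families are those of~\cite{QZYL}.

\section{Consensus algorithms in hierarchical graphs}

In this section, we determine the four quantities for $\Hg_n$.

\subsection{Spectra of Laplacian matrix}

Delete row and column $o$ of $L$, invert, and restore that row and column as zeros. Call the resulting matrix $T$, and put
\[
t_1=\tr T,\qquad t_2=\tr T^2,\qquad b=\one^\top T\one,\qquad g=\tr (L^+)^2 .
\]

\begin{lemma}\label{Hspec}
The spectrum of $L_n$ is the union of the spectra of $L+\lambda e_oe_o^\top$ over the eigenvalues $\lambda$ of $L_{n-1}$. For $\lambda>0$, the inverse of this block is $T+\one\one^\top/\lambda$.
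\end{lemma}

\begin{IEEEproof}
Diagonalize $L_{n-1}$ in $L_n=I\otimes L+L_{n-1}\otimes e_oe_o^\top$. The inverse follows from $LT=I-e_o\one^\top$ and $e_o^\top T=0$.
\end{IEEEproof}

\subsection{Convergence speed and delay robustness}

\begin{theorem}
For every connected seed with a root of degree $d$, the sequence $N\epsilon_n$ of $\Hg_n$ decreases strictly to a positive limit, and $\zeta_n=dn+\ln n+O(1)$.
\end{theorem}

\begin{IEEEproof}
The eigenvalues of a block are nondecreasing in $\lambda$, and by interlacing the least one is at most $\lambda_2(L)$. Hence $1/\epsilon_n=\|T+\one\one^\top/\epsilon_{n-1}\|$ for $n\ge2$. Testing with $\one$ and using the triangle inequality gives
\begin{equation}\label{series}
\frac bk\le\frac1{\epsilon_n}-\frac k{\epsilon_{n-1}}\le\|T\|.
\end{equation}
Dividing by $k^n$ and summing proves the first claim.

Likewise, $\zeta_n$ is the largest eigenvalue of $L+\zeta_{n-1}e_oe_o^\top$, so $\zeta_n\ge\zeta_{n-1}+d$. The off-diagonal part of column $o$ has squared norm $d$, and the Schur complement at $o$ gives $\zeta_n=\zeta_{n-1}+d+d/\zeta_n+O(\zeta_n^{-2})$. Summing yields $\zeta_n=dn+O(\ln n)$. Then $d/\zeta_n=1/n+O(n^{-2}\ln n)$, and a second summation finishes the proof.
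\end{IEEEproof}

For $\mathcal K_k$, the limit of $N\epsilon_n$ is therefore strictly below $k^2$. The approximation $\epsilon_n\approx k^{2-n}$ of~\cite{QZYL} gives the right order but not the limiting prefactor.

\subsection{First-order and second-order coherence}

\begin{theorem}
For every connected rooted seed, let $\Lambda_m=t_1mk^{m-1}-b(k^m-1)/(k(k-1))$. Then
\begin{align*}
H_1(\Hg_n)&=\frac{t_1n}{2k}-\frac{b(1-1/N)}{2k(k-1)},\\
H_2(\Hg_n)&=\frac N2\sum_{m=0}^{n-1}\frac{2b\Lambda_m+t_2(k^m-1)+g}{k^{2m+2}}
=\left(\frac{t_1b}{k^2(k-1)^2}+\frac{t_2+kg-\frac{2b^2}{k(k-1)}}{2k(k^2-1)}\right)N+O(n).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Since $L^+=\Pi T\Pi$, we have $\tr L^+=t_1-b/k$. Lemma~\ref{Hspec} gives $\tr L_{m+1}^+=k\tr L_m^++t_1k^m-b/k$, whose solution is $\tr L_m^+=\Lambda_m$. It also gives
\[
\tr(L_{m+1}^+)^2=k^2\tr(L_m^+)^2+2b\Lambda_m+t_2(k^m-1)+g .
\]
The exact formulas follow from~\eqref{coh}. Extending the sum to infinity gives the last expression.
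\end{IEEEproof}

Thus the seed and the root affect only the constants in the orders $1/N$, $\log N$, $\log N$, and $N$.

\section{Consensus algorithms in Sierpi\'nski graphs}

For $\Sg_n$, we first study the resistances between extreme vertices, and then transfer the results to the spectrum.

\subsection{Effective resistance}

\subsubsection{Recursion}

Let $X$ be the space of zero-sum vectors in $\mathbb R^V$. A \emph{form} is a positive semidefinite quadratic form on $X$. Forms are ordered pointwise, and $I(f)=|f|^2$. A \emph{network form} is the least-energy form of a network on $V$; for example, $I$ comes from $\mathcal K_k$ with conductances $1/k$. A flow $\theta$ on $\G$ satisfies $\theta_{ij}=-\theta_{ji}$ and vanishes on non-edges. Put
\[
|\theta|^2=\sum_{ij\in E}\theta_{ij}^2,\qquad(\partial\theta)_i=\sum_j\theta_{ij},\qquad D_i\theta=\sum_j\theta_{ij}(e_i-e_j).
\]
Then
\begin{equation}\label{ident}
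\sum_iD_i\theta=2\partial\theta,\qquad\sum_i|D_i\theta|^2=|\partial\theta|^2+2|\theta|^2 .
\end{equation}

\begin{definition}
For a form $Q$, let $\Phi(Q)=\Phi_\G(Q)$ be the form
\[
\Phi(Q)(f)=\min_{\partial\theta=f}\sum_iQ(D_i\theta).
\]
Set $P_n=\Phi^n(I)$ and $r_n=\tr P_n$. The \emph{resistance factor} of $\G$ is
\begin{equation}\label{rho}
\rho=\rho(\G)=\max\Big\{t:\ \text{some form $Q$ of trace $1$ satisfies }\sum_iQ(D_i\theta)\ge tQ(\partial\theta)\text{ for all }\theta\Big\}.
\end{equation}
\end{definition}

The condition in~\eqref{rho} says that $\Phi(Q)\ge tQ$. For fixed $t$ it is a linear matrix inequality of order $|E|$. The map $\Phi$ is monotone and homogeneous of degree one. Hence feasible values of $t$ are at most $r_1$, and the maximum exists by compactness. Comparing an optimal $Q$ with a multiple of $Y$ and iterating shows that
\begin{equation}\label{CW}
\Phi^m(Y)\le t^mY\ \text{ for some }m\ge1\text{ and some positive definite }Y\quad\Longrightarrow\quad\rho\le t .
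\end{equation}

If $Y$ is a network form, take $k$ copies of its network, write $(i,j)$ for vertex $j$ of copy $i$, and identify $(i,j)$ with $(j,i)$ for $ij\in E$. Then $\Phi(Y)$ is the form of this \emph{glued network} at the terminals $(i,i)$, and so it is a network form.

Let $Q_n(f)$ be the least energy of a flow in $\Sg_n$ that injects $f_i$ at $i^n$, so that $Q_0=0$ and $Q_1=L^+$. Put $\gamma=1+2/k$.

\begin{lemma}\label{rec}
We have $P_n=I+2Q_n$ and $\gamma P_n\le P_{n+1}\le CP_n$. All resistances in $\Sg_n$ are at most $Cr_n$. For $n\ge1$, some two extreme vertices are at resistance at least $cr_n$.
\end{lemma}

\begin{IEEEproof}
If the edges joining the copies of $\Sg_n$ carry $\theta$, then conservation forces $\partial\theta=f$, and copy $i$ receives the injection $D_i\theta$. Thus $Q_{n+1}(f)=\min_{\partial\theta=f}\{|\theta|^2+\sum_iQ_n(D_i\theta)\}$. By~\eqref{ident}, $\Phi(I+2Q_n)=I+2Q_{n+1}$.

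Since $\|L\|\le k$, we have $\gamma I\le P_1\le CI$, and we apply $\Phi^n$. The sum of the resistances over pairs of extreme vertices is $k\tr Q_n\asymp r_n$. Any vertex of $\Sg_{n+1}$ can be joined to any extreme vertex through the extreme vertex $i^{n+1}$ of its own copy. By induction, the resistance from a vertex of $\Sg_n$ to an extreme vertex is at most $C\sum_{m\le n}r_m\le Cr_n$.
\end{IEEEproof}

In particular, $\rho\ge\gamma>1$.

\subsubsection{Growth rate}

Resistances between different pairs of extreme vertices may grow at different rates. We separate the rates by partitions. For $W\subseteq V$, let $X_W$ consist of the vectors in $X$ supported on $W$. For a partition $J$ of $V$ with at least two classes, let $X_J=\bigoplus_{W\in J}X_W$, and let $\pi$ be the orthogonal projection of $X$ onto $X_J^\perp$. Its range consists of the vectors that are constant on classes. Let
\[
Z_J=\{\theta:\ D_i\theta\in X_J\text{ for all }i\}.
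\]
By~\eqref{ident}, $\partial Z_J\subseteq X_J$.

\begin{lemma}\label{short}
Let $Y$ be a network form. Let $y$ be its largest resistance inside a class of $J$, and $y_+$ its smallest resistance between different classes. The form $Y^J(f)=\min_{u\in X_J}Y(f+u)$ satisfies
\begin{equation}\label{shorteq}
\frac{y_+}k|\pi f|^2\le Y^J(f)\le Y(f)\le Y^J(f)+Cy|f|^2 .
\end{equation}
If network forms $Y_j$ converge to a form $Q\neq0$, then $\ker Q=X_J$ for some $J$, $Y_j\ge(1-o(1))Q$, and $\Phi(Y_j)\to\Phi(Q)$.
\end{lemma}

\begin{IEEEproof}
Edges between classes have conductance at most $1/y_+$. So $v=\pi f$ has energy at most $k|v|^2/y_+$, while $\langle v,f+u\rangle=|v|^2$. This gives the first inequality, and the second is clear.

Let $u$ attain the minimum. Then $Y(f)=Y^J(f)+Y(u)$, and the potential of $f+u$ is constant on classes. Each superlevel set of the potential is a union of classes, so the total current leaving it is at most $\|f\|_1$. All currents leaving such a set are nonnegative. Hence every edge carries at most $\|f\|_1$, and $|u|\le C|f|$. As $u\in X_J$, we get $Y(u)\le Cy|f|^2$.

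For the last statement, put $i$ and $i'$ in the same class when $Q(e_i-e_{i'})=0$. Along $Y_j$ we have $y\to0$, while $y_+$ stays away from zero. By~\eqref{shorteq}, $Y_j^J\to Q$, and all these forms, including $Q$, have kernel $X_J$. Thus $Y_j\ge Y_j^J\ge(1-o(1))Q$, and so $\Phi(Y_j)\ge(1-o(1))\Phi(Q)$. Inserting a flow that is optimal for $Q$ gives the matching upper limit.
\end{IEEEproof}

\begin{theorem}\label{growth}
For every connected seed and $n\ge1$,
\[
\rho^n\le r_n\le Cn^{k-2}\rho^n .
\]
Moreover, for each $t>\rho$ there is a positive definite form $Y$ with $\Phi(Y)\le tY$.
\end{theorem}

\begin{IEEEproof}
An optimal $Q$ in~\eqref{rho} satisfies $Q\le I$, so $P_n\ge\rho^nQ$. This is the lower bound.

Fix $t>\rho$, and put $s=1/t$ and $\eta=1/\rho-s$, both in $(0,1)$. Define $Y_0=I$ and $Y_{m+1}=I+s\Phi(Y_m)$. Adding $I$ amounts to attaching a unit pendant edge at each terminal, so these are network forms. They increase with $m$. Hence each $Y=Y_m$ satisfies $I\le Y\le I+s\Phi(Y)$.

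We claim that, for every partition $J$,
\begin{equation}\label{gap}
y_+\le C(1+y)/\eta .
\end{equation}
For $\theta\perp Z_J$ we have $|\theta|^2\le C\sum_i|\pi D_i\theta|^2$, with one constant for the finitely many partitions. For such $\theta$, \eqref{shorteq} gives
\[
Y^J(\partial\theta)\le|\partial\theta|^2+s\sum_iY(D_i\theta)
\le s\sum_iY^J(D_i\theta)+C(1+y)|\theta|^2
\le\Big(s+\frac{C(1+y)}{y_+}\Big)\sum_iY^J(D_i\theta).
\]
The two ends of this chain do not change when an element of $Z_J$ is added to $\theta$. So the inequality between them holds for all $\theta$. Since $Y^J\ne0$, definition~\eqref{rho} yields $1/\rho\le s+C(1+y)/y_+$, which is~\eqref{gap}.

Start from the partition into singletons, where $y=0$, and repeatedly merge two classes that attain $y_+$. A merger replaces $y$ by at most $2y+y_+$. After the first one, $y$ is the least resistance $y_{\min}$ of $Y$, and $2\le y_{\min}\le C/\eta$. By~\eqref{gap}, each of the other $k-2$ mergers multiplies $y$ by at most $C/\eta$. Thus all resistances are at most $C\eta^{2-k}y_{\min}$. Together with~\eqref{shorteq} for singletons, this gives
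\[
\frac{y_{\min}}kI\le Y\le C\eta^{2-k}y_{\min}I .
\]
So the $Y_m$ are bounded and converge. A multiple $Y$ of their limit satisfies $\Phi(Y)\le tY$ and $I\le Y\le C\eta^{2-k}I$. Hence $P_n\le t^nY$, and the choice $t=(1+1/n)\rho$ proves the upper bound.
\end{IEEEproof}

\subsubsection{Critical and noncritical seeds}

We call $\G$ \emph{noncritical} if $r_n=O(\rho^n)$, and \emph{critical} otherwise.

\begin{theorem}\label{dich}
For a noncritical seed, $\rho^{-n}P_n$ converges to a nonzero form. For a critical seed, $r_n/\rho^n\to\infty$.
\end{theorem}

\begin{IEEEproof}
Let $\beta_n$ be the least number with $P_{n+1}\le\beta_nP_n$. Applying $\Phi$ shows that $\beta_n$ is nonincreasing, and its limit $\beta$ is at least $\rho$ by~\eqref{CW}. We first prove $\beta=\rho$. By~\eqref{ident},
\[
\Phi(Q)(f)-\frac4kQ(f)=\min_{\partial\theta=f}\sum_iQ\Big(D_i\theta-\frac2kf\Big),
\]
which is monotone in $Q$. Therefore the forms $\Delta_j=\beta_nP_j-P_{j+1}$, $j\ge n$, satisfy $\Delta_{j+1}\ge\frac4k\Delta_j\ge0$.

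Fix $m$ and let $n\to\infty$. Choose $f=f^{(n)}$ with $P_n(f)=1$ and $P_{n+m+1}(f)=\beta_{n+m}P_{n+m}(f)$. Then $\Delta_{n+m}(f)=(\beta_n-\beta_{n+m})P_{n+m}(f)\to0$. Hence $\Delta_j(f)\to0$ for $n\le j\le n+m$, and so $P_{n+m}(f)\to\beta^m$. On the other hand, $P_m\le r_mI$ implies $P_{n+m}\le r_mP_n$. Thus $\beta^m\le r_m$ for every $m$, and Theorem~\ref{growth} gives $\beta=\rho$.

Write $p_n=\rho^{-n}P_n$, $a_n=\tr p_n$, and $a=\limsup a_n\in[1,\infty]$. Choose indices $n_j\to\infty$ with $a_{n_j}\to a$ and $\limsup a_{n_j-1}/a_{n_j}\le1$. The second condition is automatic if $a<\infty$; otherwise take indices at which $a_n$ reaches a new maximum. After passing to a subsequence,
\begin{equation}\label{Yj}
Y_j:=p_{n_j}/a_{n_j}\to Q,\qquad p_{n_j-1}/a_{n_j}\to Q^- .
\end{equation}
Since $\beta=\rho$, we have $Q\le Q^-$. Also $\tr Q^-\le1=\tr Q$, so $Q^-=Q$. Lemma~\ref{short} now gives $\Phi(Q)=\rho Q$ and $p_{n_j}\ge(1-\delta_j)a_{n_j}Q$ with $\delta_j\to0$. By monotonicity, the same lower bound holds for every $p_n$ with $n\ge n_j$. Hence $a_n\to a$. If $a<\infty$, every limit point of $p_n$ dominates $aQ$ and has trace $a$, so it equals $aQ$.
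\end{IEEEproof}

The next lemma shows that classes with a smaller resistance factor do not affect the order of $r_n$.

\begin{lemma}\label{lift}
Let the classes of $J$ induce connected subgraphs, and let $\sigma>1$ exceed $\rho(\G[W])$ for every class $W$ with $|W|\ge2$. Let $A_n$, for large $n$, be forms with kernel $X_J$ whose nonzero eigenvalues are $\sigma^ne^{o(n)}$. If $\Phi(A_n)\le(1+\delta_n)A_{n+1}$ with summable $\delta_n\ge0$, then $r_n=O(\tr A_n)$.
\end{lemma}

\begin{IEEEproof}
Choose $0<\sigma_1<\sigma_2<\sigma$ with $\sigma_1$ above all these factors. Theorem~\ref{growth} provides positive definite forms $B_W$ on $X_W$ with $\Phi_{\G[W]}(B_W)\le\sigma_1B_W$. Put $B(f)=\sum_WB_W(f_W)$, where $f_W$ is the orthogonal projection of $f$ onto $X_W$.

Given $f$, take an optimal flow $\theta'$ for $\Phi(A_n)(\pi f)$ that is orthogonal to $Z_J\cap\ker\partial$. Then
\[
|\theta'|^2\le C\Big(|\pi f|^2+\sum_i|\pi D_i\theta'|^2\Big)\le e^{o(n)}|\pi f|^2 .
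\]
Let $\theta''$ be the sum of the optimal flows for $\Phi_{\G[W]}(B_W)(f_W)$. Then $\theta''\in Z_J$ and $\sum_iB(D_i\theta'')\le\sigma_1B(f)$. The flow $\theta=\theta'+\theta''$ has $\partial\theta=f$, and
\[
\sum_iA_n(D_i\theta)\le(1+\delta_n)A_{n+1}(f),\qquad\sum_iB(D_i\theta)\le\sigma_2B(f)+e^{o(n)}|\pi f|^2 .
\]
Thus the positive definite forms $\tilde A_n=A_n+\sigma_2^nB$ satisfy $\Phi(\tilde A_n)\le\big(1+\delta_n+(\sigma_2/\sigma)^ne^{o(n)}\big)\tilde A_{n+1}$. The product of these factors converges, so $P_n$ is at most a constant multiple of $\tilde A_n$. Taking traces finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{nonres}
If $\rho(\G')\ne\rho(\G)$ for every proper connected induced subgraph $\G'$ with at least two vertices, then $\G$ is noncritical.
\end{theorem}

\begin{IEEEproof}
Take $Y_j\to Q$ from~\eqref{Yj}. We have $\Phi(Q)=\rho Q$, $\ker Q=X_J$ for some $J$, and $\Phi(Y_j)\le(\rho+o(1))Y_j$.

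If $f\in X_J$, then $\Phi(Q)(f)=0$, so $f=\partial\theta$ with $\theta\in Z_J$. For $i$ in a class $W$, the entries of $D_i\theta$ outside $W$ sum to zero. Hence setting $\theta$ to zero on all edges between classes does not change $\partial\theta$. Taking $f=e_i-e_{i'}$ with $i,i'\in W$ shows that $\G[W]$ is connected.

We next show that $\rho(\G[W])\le\rho$ when $|W|\ge2$. In the network of $Y_j$ we have $y/y_+\to0$. The total conductance leaving a nonempty proper subset of $W$ is at least $1/y$, and edges that leave $W$ contribute at most $k^2/y_+$. So, for large $j$, the edges inside $W$ of conductance at least $c/y$ connect $W$. Let $\hat Y$ be the form of the subnetwork induced on $W$. Its resistances are $O(y)$, and $Y_j\le\hat Y$ on $X_W$.

For $f\in X_W$, let $v$ be the potential of $f$ in the glued network of $\hat Y$ over $\G[W]$, normalized to vanish at one vertex. Then $\langle v,f\rangle=\En(v)=\Phi_{\G[W]}(\hat Y)(f)$ and $\max v^2=O(y)\En(v)$. Extend $v$ by zero from $W\times W$ to $V\times V$, which respects the identifications. In the glued network of $Y_j$, the additional energy comes from edges of conductance at most $1/y_+$, and is $O(y/y_+)\En(v)$. Therefore, uniformly in $f$,
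\[
(1-o(1))\,\Phi_{\G[W]}(\hat Y)(f)\le\Phi(Y_j)(f)\le(\rho+o(1))\,\hat Y(f).
\]
Now~\eqref{CW} gives $\rho(\G[W])\le\rho$. By hypothesis the inequality is strict, and Lemma~\ref{lift} applies with $A_n=\rho^nQ$.
\end{IEEEproof}

\subsection{Spectra of Laplacian matrix}

The sequence $r_n$ determines every nonzero eigenvalue up to a constant factor.

\begin{lemma}\label{Sspec}
For every connected seed, $1\le m\le n$, and $k^{n-m}<j\le k^{n-m+1}$, we have $\lambda_j(L_n)\asymp1/(k^mr_m)$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{rec}, a zero-sum function $v$ on $\Sg_m$ has $\max v^2\le Cr_m\En(v)$. Thus $\epsilon_m\ge c/(k^mr_m)$. Deleting the edges between the $k^{n-m}$ $m$-cells gives $\lambda_j(L_n)\ge\epsilon_m$.

For the upper bound, we construct for large $m$ a function on $\Sg_m$ that vanishes at all extreme vertices and has Rayleigh quotient at most $C/(k^mr_m)$. Choose two extreme vertices at resistance $R\ge cr_m$. Let $v$ be the potential with values $0$ and $1$ there, so that $\En(v)=1/R$. Some open interval $U\subset[0,1]$ of length $1/k$ contains no value of $v$ at an extreme vertex. Put $w(x)=\operatorname{dist}(v(x),\mathbb R\setminus U)$. Then $w$ vanishes at the extreme vertices, and $\En(w)\le1/R$.

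Along an edge, $v$ changes by at most $R^{-1/2}$. So for large $m$ some vertex $x$ has $w(x)\ge1/(3k)$. On the $(m-b)$-cell containing $x$, the oscillation of $w$ is at most $(Cr_{m-b}/R)^{1/2}\le C\gamma^{-b/2}$. A constant $b$ makes this at most $1/(6k)$, and then $|w|^2\ge ck^m$, as required.

Place one such function on each of the $k^{n-m+1}$ cells of level $m-1$ in $\Sg_n$. They have disjoint supports and vanish at the ends of all edges between cells. The Courant--Fischer theorem gives $\lambda_j(L_n)\le C/(k^{m-1}r_{m-1})\le C/(k^mr_m)$. For bounded $m$, it suffices that $\|L_n\|\le2k$.
\end{IEEEproof}

\begin{lemma}\label{limits}
For a noncritical seed, the sequences $\|L_n^+\|/(N\rho^n)$, $\tr L_n^+/(N\rho^n)$, and $\tr(L_n^+)^2/(N\rho^n)^2$ converge.
\end{lemma}

\begin{IEEEproof}
Give the set $V^{\mathbb N}$ of infinite words the uniform product measure. Let $K_n(\omega,\omega')$ be $\rho^{-n}$ times the resistance in $\Sg_n$ between the length-$n$ prefixes of $\omega$ and $\omega'$. Fix $b$. Replacing all letters after the $b$th by $1$ changes $K_n$ by at most $C\rho^{-n}r_{n-b}\le C\rho^{-b}$.

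After this replacement, the resistance is a minimum, over the currents $\vartheta$ on the edges between $(n-b)$-cells, of
\[
|\vartheta|^2+\sum_{w\in V^b}Q_{n-b}(f_w(\vartheta)),
\]
where $f_w(\vartheta)\in X$ is the injection into cell $w$. Neither the affine space of admissible $\vartheta$ nor the affine maps $f_w$ depend on $n$. By Theorem~\ref{dich}, the network forms $\rho^{-n}Q_{n-b}$ converge to a nonzero form. The minimum divided by $\rho^n$ then converges too: Lemma~\ref{short} gives the lower limit, and a minimizer of the limiting problem gives the upper limit. Since $b$ is arbitrary, $K_n$ is uniformly Cauchy.

By $L_n^+=-\frac12\Pi R\Pi$, the step kernels $\Gamma_n$ with entries $\rho^{-n}L_n^+$ also converge uniformly. The three sequences are the norm of the integral operator with kernel $\Gamma_n$, the integral of $\Gamma_n(\omega,\omega)$, and the double integral of $\Gamma_n^2$.
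\end{IEEEproof}

\subsection{Convergence speed and delay robustness}

Put $\nu=\log_k\rho$, so that $\rho^n=N^\nu$.

\begin{theorem}\label{Sspeed}
For every connected seed and $n\ge1$, the graphs $\Sg_n$ satisfy
\[
\epsilon_n\asymp\frac1{Nr_n},\qquad\|L\|\le\zeta_n\le\|L\|+2 .
\]
The product $N^{1+\nu}\epsilon_n$ has a finite positive limit if the seed is noncritical, and tends to zero otherwise.
\end{theorem}

\begin{IEEEproof}
The claims on $\epsilon_n$ follow from Lemma~\ref{Sspec} with $m=n$, Lemma~\ref{limits}, and Theorem~\ref{dich}. The matrix $L_n$ is $I\otimes L$ plus the Laplacian of a matching, which is positive semidefinite of norm at most $2$.
\end{IEEEproof}

Thus $\Sg_n$ tolerates any delay below $\pi/(2\|L\|+4)$, whatever its order.

\subsection{First-order and second-order coherence}

We give both the scalings and an exact recursion on matrices of fixed size. Let $B$ have columns $e_i\otimes e_j-e_j\otimes e_i$, one for each $ij\in E$, and let $S$ have columns $e_i\otimes e_i$, $i\in V$. For $z>0$, start from $F_0=\one\one^\top/z$ and define
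\[
\hat F_m=I\otimes F_m,\qquad M_m=I+B^\top\hat F_mB,\qquad F_{m+1}=S^\top\big(\hat F_m-\hat F_mBM_m^{-1}B^\top\hat F_m\big)S .
\]

\begin{theorem}\label{Scoh}
For every connected seed,
\[
H_1(\Sg_n)\asymp r_n,\qquad H_2(\Sg_n)\asymp Nr_n^2 .
\]
The ratios $H_1(\Sg_n)/N^\nu$ and $H_2(\Sg_n)/N^{1+2\nu}$ have finite positive limits if the seed is noncritical, and tend to infinity otherwise. The functions $\xi_m(z)=\ln(z^{k-1}\det M_m)$ extend analytically to $z=0$, and
\[
H_1(\Sg_n)=\frac12\sum_{m=0}^{n-1}\frac{\xi_m'(0)}{k^{m+1}},\qquad H_2(\Sg_n)=-\frac12\sum_{m=0}^{n-1}\frac{\xi_m''(0)}{k^{m+1}} .
\]
\end{theorem}

\begin{IEEEproof}
Each $m$ in Lemma~\ref{Sspec} accounts for $(k-1)k^{n-m}$ eigenvalues. Hence $H_1\asymp\sum_{m=1}^nr_m$ and $H_2\asymp\sum_{m=1}^nk^mr_m^2$. Since $r_{m+1}\ge\gamma r_m$, each sum has the order of its last term. The limits follow from Lemma~\ref{limits} and Theorem~\ref{dich}.

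By induction and the Woodbury identity, $F_m$ is the block of $(L_m+zI)^{-1}$ at the extreme vertices. The matrix determinant lemma gives $\det(L_{m+1}+zI)=\det(L_m+zI)^k\det M_m$. So the polynomials $\chi_m(z)=\prod_{j\ge2}(\lambda_j(L_m)+z)$, which are positive at $0$, satisfy $\ln\chi_{m+1}=k\ln\chi_m+\xi_m$ with $\chi_0=1$. Differentiating once and twice at $0$ gives the formulas.
\end{IEEEproof}

\subsection{Logarithmic corrections}

We now show that critical seeds exist. For integers $d,l\ge2$, take a clique $\mathcal K_{2d+1}$, a vertex $v_0$ in it, and a set $U$ of $d-1$ other clique vertices. Add vertices $v_1,\dots,v_l$, joining $v_i$ to $v_{i-1}$ and to all of $U$. The resulting seed $\G_{d,l}$ has $k=2d+1+l$ vertices.

\begin{theorem}\label{logs}
The seed $\G_{d,l}$ has $\rho=1+1/d$ and $r_n\asymp n^\alpha\rho^n$, where
\[
\alpha=\frac{\sum_{j=0}^{l-1}jq^j}{\sum_{j=0}^{l-1}q^j},\qquad q=\frac{(d-1)(d^2-d+2)}{d^3}.
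\]
Consequently,
\[
\epsilon_n\asymp N^{-1-\nu}(\log N)^{-\alpha},\qquad H_1\asymp N^\nu(\log N)^\alpha,\qquad H_2\asymp N^{1+2\nu}(\log N)^{2\alpha}.
\]
For $d=l=2$ we have $k=7$ and $\alpha=1/3$. Whenever $l=d$, we have $\alpha\ge(k-4)/45$.
\end{theorem}

\begin{IEEEproof}
We construct an approximate orbit of $\Phi$ with summable relative errors. Put
\[
\sigma=1+\frac1d,\quad h=\frac1{d^2-d+1},\quad h'=\frac{d^3h^2+h}{d^2+1},\quad\kappa'=d(d-1)h^2,\quad\kappa=q\kappa' .
\]
Note that $1+(d-1)h=d^2h$. For $f\in X$, let $f_i$ now denote its entry at $v_i$, $1\le i\le l$. Entries of $f$, and of the vectors $u,\phi,g,\psi$ below, are zero at indices above $l$. Consider the form
\[
A(f)=\sum_{i=1}^lx_iu_i^2,\qquad u_i=f_i+hf_{i+1}+h'f_{i+2},
\]
with positive weights satisfying $x_i/x_{i+1}\asymp1/n$. Its kernel is $X_J$, where $J$ consists of the clique and $l$ singletons.

\emph{Step 1: the exact cost of a flow.} Let $\phi_i$ be the current from $v_i$ to $v_{i-1}$. The total current from $v_i$ to $U$ is $g_i=f_i+\phi_{i+1}-\phi_i$. Any such currents can be completed to a flow inside the clique, at no cost. By convexity it is optimal to split each $g_i$ equally, and the vertices of $U$ then contribute $A(g)/(d-1)$ in total. The vector $D_{v_j}\theta$ has entries $-\phi_j$, $f_j$, $\phi_{j+1}$ at $v_{j-1}$, $v_j$, $v_{j+1}$, as far as these are among $v_1,\dots,v_l$. Summing over $0\le j\le l$ gives $\Phi(A)(f)=\min_\phi\sum_ix_iW_i$, where
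\begin{gather*}
W_i=\frac{(z_i-\phi_i)^2}{d-1}+\phi_i^2+y_i^2+(hf_{i+1}-\phi_{i+1}+h'\phi_{i+2})^2+(h'f_{i+2}-h\phi_{i+2})^2+(h'\phi_{i+3})^2,\\
z_i=f_i+\phi_{i+1}+hg_{i+1}+h'g_{i+2},\qquad y_i=f_i+h\phi_{i+1}.
\end{gather*}
Set $\psi_i=\phi_i-z_i/d$ and $m_i=(z_i+dy_i)/(d+1)$. The first three terms of $W_i$ sum to
\[
\frac d{d-1}\psi_i^2+\sigma m_i^2+\frac{(z_i-y_i)^2}{d+1}.
\]
The change of variables $(f,\phi)\mapsto(u,\psi)$ is triangular, invertible, and independent of the weights.

\emph{Step 2: expansion.} Modulo linear combinations of $\psi_{i+2}$ and of variables with index at least $i+3$, we have
\[
\phi_{i+2}\equiv\frac{f_{i+2}}d,\qquad g_{i+2}\equiv\frac{d-1}df_{i+2},\qquad\phi_{i+1}\equiv\psi_{i+1}+\frac{f_{i+1}}d+hf_{i+2}.
\]
Hence
\begin{align*}
(d+1)(m_i-f_i)&=d^2h\phi_{i+1}+hf_{i+1}+h\phi_{i+2}+h'g_{i+2}\\
&\equiv d^2h\psi_{i+1}+(d+1)hf_{i+1}+\Big(d^2h^2+\frac{h+(d-1)h'}d\Big)f_{i+2}.
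\end{align*}
By the choice of $h'$, the last coefficient is $(d+1)h'$. Thus $m_i\equiv u_i+(dh/\sigma)\psi_{i+1}$.

Modulo $\psi_{i+1}$ and variables with index at least $i+2$, we have
\[
z_i-y_i\equiv\frac{h(d^2-1)}du_{i+1},\qquad hf_{i+1}-\phi_{i+1}+h'\phi_{i+2}\equiv-\frac{h(d-1)^2}du_{i+1},
\]
and the expressions in the last two squares of $W_i$ are congruent to zero. The resulting coefficient of $u_{i+1}^2$ is $h^2(d-1)^2\big(d+1+(d-1)^2\big)/d^2=\kappa$.

Let $a=(\sum_ix_iu_i^2)^{1/2}$ and $b=(\sum_ix_i\psi_i^2)^{1/2}$. Then $\sqrt{x_i}\,u_{i+p}=O(n^{-p/2}a)$ and $\sqrt{x_i}\,\psi_{i+p}=O(n^{-p/2}b)$. After multiplication by $\sqrt{x_i}$, the omitted terms are $O(n^{-1}b+n^{-3/2}a)$ in $m_i$, and $O(n^{-1/2}b+n^{-1}a)$ in the other four expressions. Squaring, and using $n^{-1}ab\le n^{-3/2}a^2+n^{-1/2}b^2$, we obtain
\[
\sum_ix_iW_i=\sum_ix_i\Big(\sigma u_i^2+\kappa u_{i+1}^2+2dh\,u_i\psi_{i+1}+\frac d{d-1}\psi_i^2\Big)+O(n^{-3/2}a^2+n^{-1/2}b^2).
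\]
The error in $b^2$ changes the coefficient $d/(d-1)$ by $O(n^{-1/2})$. For large $n$ we minimize the resulting upper and lower bounds over each $\psi_i$ separately, and get
\begin{equation}\label{toda}
\Phi(A)(f)=\sum_{i=1}^l\Big(\sigma+\kappa\frac{x_{i-1}}{x_i}-\kappa'\frac{x_i}{x_{i+1}}\Big)x_iu_i^2+O(n^{-3/2})A(f),
\end{equation}
where $x_0/x_1$ and $x_l/x_{l+1}$ stand for $0$.

\emph{Step 3: choice of the weights.} Define
\[
\tau_{i+1}=\frac\sigma{\kappa'}\sum_{j=1}^iq^{i-j}(l-j-\alpha),\qquad0\le i\le l .
\]
Then $\tau_1=0$ and $\kappa\tau_i-\kappa'\tau_{i+1}=\sigma(\alpha-l+i)$. The numbers $q^{l-j}(l-j-\alpha)$, $1\le j\le l$, sum to zero by the definition of $\alpha$, and they change sign once, from positive to negative. Hence $\tau_{l+1}=0$ and $\tau_2,\dots,\tau_l>0$.

Choose $w_i>0$ with $w_{i-1}/w_i=\tau_i$ for $2\le i\le l$, and let $A_n$ be the form with weights $x_i=w_i\sigma^nn^{\alpha-l+i}$. By~\eqref{toda}, for large $n$,
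\[
(1-Cn^{-3/2})A_{n+1}\le\Phi(A_n)\le(1+Cn^{-3/2})A_{n+1}.
\]
Each $P_n$ is positive definite, so iterating the left inequality from a fixed large index gives $P_n\ge cA_n$. For the clique, $\Phi(I)=(1+\frac2{2d+1})I$, so its factor is below $\sigma$. Lemma~\ref{lift} and the right inequality give $r_n=O(\tr A_n)$. Thus $r_n\asymp n^\alpha\sigma^n$, and $\rho=\sigma$ by Theorem~\ref{growth}. Theorems~\ref{Sspeed} and~\ref{Scoh} give the three scalings.

Finally, $d=2$ gives $q=1/2$. In general $(1-1/d)^2\le q\le1$, so $e^{-2}\le q^j\le1$ for $j\le d-1$. For $l=d$ we get $\alpha\ge e^{-2}(d-1)/2=(k-4)/(6e^2)\ge(k-4)/45$.
\end{IEEEproof}

Theorem~\ref{logs} shows that exact self-similarity does not force a pure power law, and that the power $k-2$ in Theorem~\ref{growth} cannot be replaced by any $o(k)$.

\subsection{Analysis}

It remains to see how the exponent depends on the seed.

\begin{theorem}\label{extremal}
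Every connected seed satisfies $1+2/k\le\rho\le2$. The lower bound is attained exactly by $\mathcal K_k$, and the upper bound exactly by the seeds with a bridge. For the cycle on $k\ge3$ vertices,
\[
\rho=\frac{3k-4+\sqrt{k^2+16}}{2k}.
\]
Complete graphs, seeds with a bridge, and cycles are noncritical.
\end{theorem}

\begin{IEEEproof}
We know that $\rho\ge\gamma$, and $P_n=\gamma^nI$ for $\mathcal K_k$. Suppose that $u$ and $v$ are distinct nonadjacent vertices, and let $U_m=\ker(P_m-\gamma^mI)$. For $f\in U_{m+1}$ and an optimal flow $\theta$,
\[
\gamma^{m+1}|f|^2=\sum_iP_m(D_i\theta)\ge\gamma^m(|f|^2+2|\theta|^2)\ge\gamma^{m+1}|f|^2 .
\]
Hence every $D_i\theta$ lies in $U_m$, and $\theta$ is the electrical flow of $\mathcal K_k$, that is, $\theta_{ij}=(f_i-f_j)/k$ for all pairs. Thus $f\in U_1$ implies $f_u=f_v$. Applying this to $D_u\theta$ shows that $f\in U_2$ implies $f_u=0$. Applying the latter to every $D_i\theta$ shows that $U_3=\{0\}$. So $P_3\ge t^3I$ for some $t>\gamma$. Then $r_{3m}\ge t^{3m}$, and $\rho\ge t$ by Theorem~\ref{growth}.

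For the upper bound, let $\theta$ be the electrical flow of $f$ in $\G$, and $\theta^{(i)}$ its restriction to the edges at $i$. Since $\partial\theta^{(i)}=D_i\theta$, we have $Q_1(D_i\theta)\le|\theta^{(i)}|^2$. Summing gives $\Phi(Q_1)\le2Q_1$, so $r_n=O(2^n)$ and $\rho\le2$. If $\G$ has a bridge with side $W$, then $Q(f)=(\sum_{i\in W}f_i)^2$ satisfies $\Phi(Q)=2Q$, so $\rho=2$. Otherwise the largest resistance $R_*$ between adjacent vertices of $\G$ is below $1$, and
\[
\Phi^2(Q_1)(f)\le\sum_{i,j}Q_1(D_j\theta^{(i)})\le(2+2R_*)|\theta|^2=(2+2R_*)Q_1(f).
\]
By~\eqref{CW}, $\rho<2$.

For a cycle, $P_n$ has dihedral symmetry. On the vertices $i-1,i,i+1$ it is the form of a star whose arms have resistances $b_n/2$, $a_n$, $b_n/2$, with $a_0=1$ and $b_0=2$. The glued network is then equivalent to a ring of $k$ resistors $b_n$, with each terminal attached by a resistor $a_n$. The series and parallel rules give
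\[
a_{n+1}=a_n+\frac{b_n}k,\qquad b_{n+1}=2a_n+\frac{2(k-2)}kb_n .
\]
The stated number is the Perron eigenvalue of this positive recursion, and $r_{n+1}\asymp a_n+b_n$.
\end{IEEEproof}

For $\mathcal K_k$ we recover the exponents of~\cite{QZYL}, and every other connected seed on $k$ vertices has a strictly larger $\nu$. We can also compare the two families over any fixed connected seed. Consensus in $\Hg_n$ is faster than in $\Sg_n$ by a factor of order $r_n\ge(1+2/k)^n$. Its first-order and second-order coherence are smaller by factors of order $r_n/n$ and $r_n^2$. In exchange, $\Sg_n$ tolerates a delay that is larger by a factor of order $n$.

\section{Conclusion}

We extended the analysis of consensus in hierarchical graphs and Sierpi\'nski graphs from complete seeds to all connected seeds. In the hierarchical graphs, the seed changes only the constants. In the Sierpi\'nski graphs, it sets the exponents through its resistance factor. Noncritical seeds give pure power laws with convergent prefactors, whereas critical seeds give an unbounded correction that is at most polylogarithmic in $N$.

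Some questions remain. The condition of Theorem~\ref{nonres} is sufficient but not necessary, as trees with at least three vertices show. For a general noncritical seed, we prove that the limiting prefactors exist but give no closed form for them. For critical seeds other than $\G_{d,l}$, we determine the correction only through the recursion for $r_n$ and the bounds above.

\end{document}
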